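# Dispersion Formation Control without Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dispersion formation control regulates the covariance eigenvalues of a team of single integrators using relative positions. Its distributed implementation, due to Chen, Bautista Villar, Jayawardhana and Garcia de Marina, is known to be locally stable when its two estimators are sufficiently fast. We remove this requirement on connected undirected graphs in any dimension.

The unmodified closed loop is locally exponentially stable for all positive gains and every positive definite target. For nonzero singular targets it converges locally at rate $O(1/t)$. For isotropic positive definite targets and more agents than dimensions, it converges from almost every initial state. This fails in general for anisotropic positive definite planar targets: three agents can rotate forever at any gains, and at some gains the rotation attracts an open set.

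We then keep the estimators and replace the motion law by a log-determinant barrier with a common reference orientation. After a start-up phase of arbitrary length, the covariance converges exponentially from every configuration with positive definite covariance, for all positive gains and every nonzero target. For positive definite targets and a long enough start-up, a variant does the same on balanced, uniformly jointly connected switching digraphs.

## I. Introduction

Many collective patterns in physics and biology are described by how the individuals are spread, and not by where each one sits [1]. Formation control, in contrast, usually prescribes displacements, distances or bearings between specific agents [2]. Chen, Bautista Villar, Jayawardhana and Garcia de Marina [3] connected these viewpoints through *dispersion formation control*, where only the eigenvalues of the covariance matrix $C$ of the team are prescribed.

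In their distributed solution, each agent estimates its barycentric coordinate and the covariance by consensus, and moves according to these estimates. The main result [3, Theorem 3] asserts convergence to the spectrum of a target $C^*\succ0$ when $C(0)\succ0$ and both estimators are sufficiently fast. Its proof uses singular perturbations and gives local exponential stability, with no explicit gain bound or region of attraction. Singular targets are left open. The recent extension to higher moments [4] also obtains local convergence of its distributed implementation under sufficiently fast and accurate estimation.

Moment-based formation control has an earlier history. Belta and Kumar [5] control the spread of a group through a central observer. Freeman, Yang and Lynch [6], [7] combine consensus estimators with gradient control of the first two moments. They use absolute positions, and dominate the estimation error by nonlinear damping under a small-gain condition. Image moments are controlled in [8], also from absolute positions. Related estimator–controller loops appear in aggregative feedback optimization [9], and stability without time-scale separation is studied for online feedback optimization in [10].

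Our starting point is that the centroid estimator of [3] acts as an inertia. Its kinetic energy cancels exactly the term that couples the motion to the covariance estimator, so this term need not be small. Table I lists the consequences. The main result is Theorem 5, which with Proposition 2 reaches the conclusion of [3, Theorem 3] from every configuration with $C(0)\succ0$ and at all gains. It changes the motion law, and Theorem 4 shows that the original closed loop is not globally convergent at any gains.

**Table I.** Convergence guarantees. The graph is fixed, connected and undirected except in the last row.

| Result | Motion law | Gains | Initial conditions | Target |
|---|---|---|---|---|
| Proof of [3, Thm. 3] | original | large | local | $C^*\succ0$ |
| Theorem 2 | original | all | explicit neighborhood | $C^*\succeq0$, nonzero |
| Theorem 3 | original | all | almost all states ($n>d$) | $C^*=\ell I$, $\ell>0$ |
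| Theorem 5, Corollary 3 | barrier, after start-up | all | every $C(0)\succ0$ | $C^*\succeq0$, nonzero |
| Theorem 6 (switching digraphs) | barrier variant, after start-up | all | every $C(0)\succ0$ | $C^*\succ0$ |

Several tools are borrowed. Adding a small cross term to an energy is standard for damped gradient systems [11]. The Lipschitz estimate for a nearest-point map follows Federer [12]. Sums of convex functions are known Lyapunov functions for averaging [13]. Our barrier is the Kullback–Leibler divergence between Gaussians, up to a factor, and its centralized Wasserstein gradient flow is studied in [14]. Attracting rotations obstruct almost global consensus on spheres in [15].

Section II collects the preliminaries. Section III analyzes the original closed loop, and Section IV presents the globally convergent laws. Section V gives a numerical example.

## II. Preliminaries

### A. Notation

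There are $n\ge2$ agents in $\mathbb R^d$. The space $\mathbb S^d$ of symmetric matrices carries the Frobenius inner product. The eigenvalues of $M\in\mathbb S^d$ form the nonincreasing vector $\lambda(M)$.

For collections $X=(X_1,\dots,X_n)$ of vectors or matrices, $\langle X,Y\rangle=\sum_i\langle X_i,Y_i\rangle$, and $n\times n$ matrices act on the agent index. We set $P=I_n-\frac1n\mathbf 1\mathbf 1^\top$. The letters $c$ and $\gamma$ denote positive constants, independent of time, that may change from line to line.

### B. Graph theory

The following assumption holds everywhere except in Section IV-C.

**Assumption 1.** The graph $\mathcal G$ is fixed, undirected and connected.

We write $\mathcal N_i$ for the neighbors of agent $i$, $L$ for the Laplacian, and $\mu>0$ for its second smallest eigenvalue. Then
$$\langle X,LY\rangle=\sum_{\text{edges }\{i,j\}}\langle X_i-X_j,Y_i-Y_j\rangle,\qquad \langle X,LX\rangle\ge\mu\|PX\|^2 .$$

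### C. Reference dispersion

A configuration $p$ has centroid $p_c=\frac1n\sum_ip_i$ and covariance
$$C=\frac1n\sum_i(p_i-p_c)(p_i-p_c)^\top .\tag{1}$$
Fix a nonzero target $C^*\succeq0$. Let $\lambda^*=\lambda(C^*)$ and $\mathcal O=\{R\in\mathbb S^d:\lambda(R)=\lambda^*\}$. The dispersion error is $e_\lambda=\lambda(C)-\lambda^*$.

If $\upsilon_k$ are orthonormal eigenvectors of $M$ for the eigenvalues $\lambda_k(M)$, set
$$\Pi(M)=\sum_k\lambda_k^*\upsilon_k\upsilon_k^\top\in\mathcal O .\tag{2}$$
The Hoffman–Wielandt inequality $\|\lambda(M)-\lambda(M')\|\le\|M-M'\|$ [16] shows that $\operatorname{dist}(M,\mathcal O)=\|M-\Pi(M)\|=\|\lambda(M)-\lambda^*\|$.

**Definition 1 (Compatibility).** A matrix $M\in\mathbb S^d$ is *compatible* if $\lambda_k(M)>\lambda_{k+1}(M)$ whenever $\lambda^*_k>\lambda^*_{k+1}$.

Compatible matrices form an open dense set. On it, $\Pi$ is a combination of spectral projectors of isolated eigenvalue clusters, so it is single-valued and smooth. The gradient of the sum of such a cluster is its projector. Hence, on this set,
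$$\varphi_0(M):=\tfrac12\|\lambda(M)-\lambda^*\|^2\quad\text{satisfies}\quad\nabla\varphi_0(M)=M-\Pi(M).\tag{3}$$

### D. Unstable equilibria

We recall the following consequence of the center-stable manifold theorem.

**Theorem 1 ([17]).** Let $\Psi:\mathbb R^N\to\mathbb R^N$ be $C^1$ with everywhere invertible Jacobian. Call a fixed point unstable if the Jacobian there has an eigenvalue of modulus greater than one. The points whose iterates converge to an unstable fixed point form a Lebesgue null set.

### E. Problem formulation

The agents obey $\dot p_i=u_i$. As in [3], they have aligned frames, measure $p_i-p_j$ for $j\in\mathcal N_i$, and run the estimators
$$\dot z_i=-a\sum_{j\in\mathcal N_i}\big((z_i-z_j)-(p_i-p_j)\big),\tag{4}$$
$$\dot{\hat C}_i=b\sum_{j\in\mathcal N_i}(M_i-M_j),\qquad M_i:=z_iz_i^\top-\hat C_i .\tag{5}$$
Here $z_i$ estimates $p_i-p_c$ and $M_i$ estimates $C$. These are equations (24)–(25) of [3], with $z_i=\hat p_i$, $a=1/(\varepsilon_{\rm f}\varepsilon_{\rm s})$ and $b=1/\varepsilon_{\rm s}$. The state space is the invariant linear space
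$$\mathcal X=\Big\{(p,z,\hat C):\ \sum_iz_i=0,\ \sum_i\hat C_i=0\Big\}.$$

**Problem 1.** Given arbitrary gains $a,b>0$, find a distributed motion law and a set of initial states, as large as possible, for which $e_\lambda(t)\to0$.

## III. The Original Distributed Law with Arbitrary Gains

### A. Control law and energy balance

The motion law (26) of [3], written in any dimension, is
$$u_i=-\big(M_i-\Pi(M_i)\big)z_i .\tag{6}$$
By (3), it is the case $\varphi=\varphi_0$, $w=0$ of
$$\dot p_i=f_i+w_i,\qquad f_i:=-G_iz_i,\qquad G_i:=\nabla\varphi(M_i),\tag{7}$$
where $\varphi$ is a potential and $w$ is a disturbance.

Let $v=\dot z=aL(p-z)$, and let $H$ be the pseudoinverse of $aL$. Then $Pp=z+Hv$, and $x=(z,v,M)$ satisfies
$$\dot z=v,\qquad H\dot v=-v+P(f+w),\qquad \dot M_i=-b(LM)_i+v_iz_i^\top+z_iv_i^\top .\tag{8}$$
Put $\tilde M=PM$. On $\mathcal X$ we have
$$\bar M:=\frac1n\sum_iM_i=\frac1n\sum_iz_iz_i^\top\succeq0,\qquad \|z\|^2=\sum_i\operatorname{tr}M_i .\tag{9}$$
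In particular, $\|C-\bar M\|\le c\|v\|$ while $x$ is bounded.

By (8), the derivative of $\sum_i\varphi(M_i)$ is $-b\langle G,LM\rangle-2\langle v,f\rangle$. The derivative of $\langle v,Hv\rangle$ is $-2\|v\|^2+2\langle v,f+w\rangle$. The terms in $f$ cancel, which gives the energy balance
$$\frac{d}{dt}\Big(\sum_i\varphi(M_i)+\langle v,Hv\rangle\Big)=-b\langle G,LM\rangle-2\|v\|^2+2\langle v,w\rangle .\tag{10}$$

**Proposition 1 (Dissipation).** Let $\varphi$ be smooth near a compact set $\mathcal K\subset\mathbb S^d$, and let $\rho>0$ satisfy $\rho^2\ge n\max_{\mathcal K}\operatorname{tr}$. Suppose that $\kappa\in\mathbb R$ and $\theta\ge0$ satisfy
$$\langle\nabla\varphi(A)-\nabla\varphi(A'),A-A'\rangle\ge-\kappa\|A-A'\|^2\ \text{ on }\mathcal K,\qquad \theta^2\rho^2<2b\mu(\theta-\kappa).\tag{11}$$
Define
$$V=\sum_i\varphi(M_i)+\frac\theta2\|\tilde M\|^2+\langle v,Hv\rangle,\qquad W=V-\eta\langle Hv,f\rangle,$$
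$$D=\|v\|^2+\|\tilde M\|^2+\|f\|^2 .$$
For every sufficiently small $\eta>0$, the following hold while all $M_i\in\mathcal K$:
$$\dot V\le-\gamma(\|v\|^2+\|\tilde M\|^2)+c\|w\|^2,\tag{12}$$
$$\|f\|^2+\operatorname{tr}(G_i\bar MG_i)\le c(\|Pf\|^2+\|\tilde M\|^2)\quad\text{for all }i,\tag{13}$$
$$\dot W\le-\gamma D+c\|w\|^2 .\tag{14}$$

*Proof.* By (9), $\|z\|\le\rho$. Therefore
$$\tfrac12\tfrac d{dt}\|\tilde M\|^2\le-b\langle M,LM\rangle+2\rho\|v\|\|\tilde M\|.$$
By (11), $\langle G,LM\rangle\ge-\kappa\langle M,LM\rangle$ and $\theta>\kappa$. Together with (10), this gives
$$\dot V\le-b\mu(\theta-\kappa)\|\tilde M\|^2+2\theta\rho\|v\|\|\tilde M\|-2\|v\|^2+2\langle v,w\rangle .$$
The first three terms form a negative definite quadratic form by (11). Young's inequality yields (12).

The map $\nabla\varphi$ is Lipschitz on $\mathcal K$, so $\|G_i-G_j\|\le c\|\tilde M\|$. Since $\sum_if_i=-\sum_i(G_i-G_1)z_i$, we get $\|f-Pf\|\le c\|\tilde M\|$. Moreover,
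$$n\operatorname{tr}(G_i\bar MG_i)=\sum_j\|G_iz_j\|^2=\sum_j\|(G_i-G_j)z_j-f_j\|^2 .$$
This proves (13). The argument uses only the constraints defining $\mathcal X$, and not the dynamics.

Finally, (8) gives $\|\dot f\|\le c(\|v\|+\|\tilde M\|)$. Hence
$$-\frac d{dt}\langle Hv,f\rangle=-\|Pf\|^2+\langle v-Pw,f\rangle-\langle Hv,\dot f\rangle\le-\tfrac12\|f\|^2+c\big(\|v\|^2+\|\tilde M\|^2+\|w\|^2\big).$$
Adding a small multiple of this inequality to (12) proves (14). ∎

### B. Stability analysis

Let $g$ be the smallest positive number among $\lambda_1^*-\lambda_2^*,\dots,\lambda_{d-1}^*-\lambda_d^*,\lambda_d^*$.

**Theorem 2 (Local stability for all gains).** Let $C^*\succeq0$ be nonzero and let $a,b>0$. Choose $\delta\in(0,g/\sqrt2)$ small enough that
$$2\kappa\rho^2<b\mu,\qquad\text{where}\quad\kappa=\frac{\sqrt2\,\delta}{g-\sqrt2\,\delta},\quad\rho^2=n(\operatorname{tr}C^*+\sqrt d\,\delta).\tag{15}$$
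Define $V$ with $\varphi=\varphi_0$ and $\theta=2\kappa$. If $V(0)<\delta^2/2$, then the solution of (4)–(6) exists for all $t\ge0$, $V$ is nonincreasing, $\|e_\lambda\|\le c\sqrt V$, and $p(t)$ converges. Moreover:

1. if $C^*\succ0$, then $V(t)\le cV(0)e^{-\gamma t}$;
2. if $C^*$ is singular, then $V(t)=O(t^{-2})$, so $e_\lambda(t)=O(1/t)$.

*Proof.* Let $\mathcal K=\{A:\operatorname{dist}(A,\mathcal O)\le\delta\}$. Its elements are compatible because $\sqrt2\,\delta<g$.

We first verify (11). Put $s=g/(\sqrt2\,\delta)>1$. For $A,A'\in\mathcal K$, write $A=\Pi+E$ and $A'=\Pi'+E'$, where $\Pi=\Pi(A)$ and $\Pi'=\Pi(A')$. Let $e=\lambda(A)-\lambda^*$.

The vector $\lambda^*+se$ is nonincreasing. Indeed, $e_k\ge e_{k+1}$ when $\lambda_k^*=\lambda_{k+1}^*$, and otherwise $s|e_k-e_{k+1}|\le g\le\lambda_k^*-\lambda^*_{k+1}$. Consequently
$$s\|E\|=\operatorname{dist}(\Pi+sE,\mathcal O)\le\|\Pi-\Pi'+sE\|,$$
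that is, $2s\langle E,\Pi-\Pi'\rangle\ge-\|\Pi-\Pi'\|^2$. Adding the same inequality with $A$ and $A'$ exchanged gives
$$\langle A-A',\Pi-\Pi'\rangle\ge(1-1/s)\|\Pi-\Pi'\|^2 .$$
Thus $\|\Pi-\Pi'\|\le(1+\kappa)\|A-A'\|$, and so $\langle E-E',A-A'\rangle\ge-\kappa\|A-A'\|^2$. For $\theta=2\kappa$, the second condition in (11) is (15).

By (12), $\varphi_0(M_i)\le V\le V(0)<\delta^2/2$, so no $M_i$ leaves $\mathcal K$. The state $x$ is bounded and the solution exists for all time. Also,
$$\|e_\lambda\|\le\|C-\bar M\|+\|\tilde M\|+\operatorname{dist}(M_1,\mathcal O)\le c\sqrt V .$$
Since $\|f\|^2\le2\rho^2V$, we can choose $\eta$ so that $V/2\le W\le2V$.

We now bound $V$ by $D$. Fix an agent $i$. Let $\lambda_k,\upsilon_k$ be the eigenpairs of $M_i$, and set $e_k=\lambda_k-\lambda_k^*$ and $m_k=\upsilon_k^\top\bar M\upsilon_k\ge0$. Then $|\lambda_k-m_k|\le\|\tilde M\|$, and (13) gives $\sum_ke_k^2m_k\le cD$. Therefore
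$$e_k^2|\lambda_k|\le cD+e_k^2\|\tilde M\| .$$

If $\lambda_k^*>0$, then $\lambda_k\ge g-\delta$ and $e_k^2\|\tilde M\|\le\delta|e_k|\|\tilde M\|$. Young's inequality gives $e_k^2\le cD$.

If $\lambda_k^*=0$, then $\lambda_k=e_k$ and $e_k^2\|\tilde M\|\le\frac23|e_k|^3+\frac13\|\tilde M\|^3$. As $\tilde M$ is bounded, $|e_k|^3\le cD$.

Hence $V\le cD$ when $C^*\succ0$, and $V^{3/2}\le cD$ in all cases. By (14), $\dot W\le-\gamma W$ and $\dot W\le-\gamma W^{3/2}$, respectively, which proves both rates.

Finally, (14) and the Cauchy–Schwarz inequality give $\int_T^{2T}\|\dot p\|\,dt\le c\sqrt{TW(T)}=O(T^{-1/2})$. Summing over dyadic intervals shows that $p(t)$ converges. ∎

Theorem 2 also gives a precise form of [3, Theorem 3] that includes singular targets. Where eigenvalue ties make (6) discontinuous, solutions are understood in the sense of Filippov.

**Corollary 1 (Fast estimators).** Let $C^*\succeq0$ be nonzero. Fix an initial state in $\mathcal X$ whose covariance $C(0)$ is positive definite and compatible. If $\min\{a,b\}$ is sufficiently large, then every solution of (4)–(6) from this state converges at the rates of Theorem 2.

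*Proof.* Let $p^o$ solve the centralized law, that is, (6) with exact estimates, from $p(0)$. It scales the configuration along fixed eigenvectors of $C(0)$, with $\dot\lambda_k=-2(\lambda_k-\lambda_k^*)\lambda_k$ [3]. By scalar comparison, its covariance $C^o(t)$ stays compatible and tends to $\Pi(C(0))$.

Fix $\delta$ satisfying (15) for $b=1$, and $T>0$ with $n\varphi_0(C^o(T))<\delta^2/2$. Take a closed tube around $p^o|_{[0,T]}$ in which the covariance is compatible. Let $[0,T']\subseteq[0,T]$ be the largest initial interval on which $p$ stays in the tube.

Since $\int_0^\infty\|aLe^{-aLt}\|_2\,dt\le\|L\|_2/\mu$, variation of constants bounds $z$, then $\hat C$, and hence $\dot p$ on $[0,T']$, uniformly in $a$ and $b$. Put $\Gamma_i=(p_i-p_c)(p_i-p_c)^\top$. The zero-sum errors $y=z-Pp$ and $N=\hat C-P\Gamma$ satisfy
$$\dot y=-aLy-P\dot p,\qquad\dot N=-bLN+bL\,(z_iz_i^\top-\Gamma_i)_i-P\dot\Gamma .\tag{16}$$
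Thus $\|y(t)\|\le c(e^{-a\mu t}+1/a)$, with $c$ independent of the gains. By variation of constants, $y$ and $N$ tend to zero uniformly on $[t_0,T']$ as $\min\{a,b\}\to\infty$, for each $t_0>0$. So does $M_i-C=z_iz_i^\top-\Gamma_i-N_i$.

It follows that $\dot p$ differs from the centralized vector field by a term that vanishes in $L^1$. Gronwall's inequality gives $T'=T$ for large gains, and $p(T)\to p^o(T)$. At time $T$ we also have $\langle v,Hv\rangle=a\langle y,Ly\rangle\to0$. Hence $V(T)\to n\varphi_0(C^o(T))<\delta^2/2$, and Theorem 2 applies. ∎

For isotropic targets the potential is convex, and the analysis becomes global.

**Theorem 3 (Almost global convergence for all gains).** Let $C^*=\ell I$ with $\ell>0$, let $n>d$, and let $a,b>0$. For Lebesgue-almost every initial state in $\mathcal X$, the solution of (4)–(6) satisfies $C(t)\to C^*$ exponentially.

*Proof.* Here $\varphi_0(M)=\frac12\|M-\ell I\|^2$, and (11) holds on every compact set with $\kappa=-1$ and $\theta=0$. By (9) and (10), every solution $x$ is bounded.

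We first show that $x$ converges. By LaSalle's principle and (8), every limit point has $v=0$, $\tilde M=0$ and $Pf=0$. By (13) it has $f=0$, so $(\bar M-\ell I)\bar M=0$. Thus $\bar M/\ell$ is a projector there. Its rank $r$ is the same at all limit points, because $V\to V_\infty=n\ell^2(d-r)/2$.

Write $m_k=\lambda_k(\bar M)$. For large $t$, $m_k\ge\ell/2$ when $k\le r$, and $0\le m_k\le\ell$ when $k>r$. Therefore
$$n\varphi_0(\bar M)-V_\infty\le\frac n\ell\sum_km_k(m_k-\ell)^2=\frac1\ell\sum_j\|f_j+\tilde M_jz_j\|^2\le cD .$$
We have $\sum_i\varphi_0(M_i)=n\varphi_0(\bar M)+\frac12\|\tilde M\|^2$, and $W$ decreases to $V_\infty$. Hence $0\le W-V_\infty\le cD$.

By (14), $W-V_\infty$ decays exponentially, and so does $\int_t^{t+1}\sqrt D$. Since $\|\dot x\|\le c\sqrt D$, the state $x$ converges to an equilibrium. If $r=d$, then $V\to0$ and Theorem 2 gives exponential convergence of $C$.

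Next we show that equilibria with $r<d$ are unstable. Take a unit vector $\upsilon\in\ker\bar M$, so that $\upsilon^\top z_i=0$ for all $i$. For $s>0$ and $y\in\mathbf 1^\perp\subset\mathbb R^n$, set
$$K_s=s(sI+bL)^{-1},\qquad h_i=\sum_j(K_s)_{ij}y_jz_j,\qquad (B_s)_{ij}=(K_s)_{ij}\,z_i^\top z_j .$$
Consider the variation
$$\delta z_i=e^{st}y_i\upsilon,\qquad\delta v=s\,\delta z,\qquad\delta M_i=e^{st}(\upsilon h_i^\top+h_i\upsilon^\top).$$
It satisfies the linearized constraint (9), because $\mathbf 1^\top K_s=\mathbf 1^\top$. It also solves the first and third linearized equations of (8). Since $\delta f_i=e^{st}(\ell y_i-(B_sy)_i)\upsilon$, it solves the second one precisely when
$$\big(s^2H+(s-\ell)I+PB_sP\big)y=0 .$$

This operator on $\mathbf 1^\perp$ is symmetric, and it is positive definite for large $s$. As $s\downarrow0$, $B_s$ tends to the Gram matrix $(z_i^\top z_j/n)$, of rank $r\le n-2$. Its kernel meets $\mathbf 1^\perp$ nontrivially, so the operator has a negative eigenvalue for small $s$. It is therefore singular at some $s>0$, and this $s$ is an eigenvalue of the linearization.

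The variables $(p_c,z,v,\hat C)$ are linear coordinates on $\mathcal X$. Theorem 1, applied to the time-one map of $(z,v,\hat C)$, shows that $r<d$ occurs only for a null set of initial states. ∎

### C. Rotating formations

Isotropy cannot be dropped from Theorem 3.

**Theorem 4 (Failure of global convergence).** Let $d=2$ and $\lambda_1^*>\lambda_2^*>0$, and let $\mathcal G$ be the triangle.

1. For all $a,b>0$, the closed loop (4)–(6) has a periodic solution on which every $M_i$ has simple eigenvalues and $C(t)$ is a constant positive multiple of $I$.
2. For every $a>0$ and all sufficiently small $b>0$, $C(t)$ converges to this multiple of $I$ from a nonempty open subset of $\mathcal X$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Each $M_j$ acts as $y\mapsto\frac12(\tau_jy+\sigma_j\bar y)$, with $\tau_j\in\mathbb R$ and $\sigma_j\in\mathbb C$. Its eigenvalues are $\frac12(\tau_j\pm|\sigma_j|)$. The matrix $z_jz_j^\top$ corresponds to the pair $(|z_j|^2,z_j^2)$. Put
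$$\tau^*=\lambda_1^*+\lambda_2^*,\quad\Delta=\lambda_1^*-\lambda_2^*,\quad m=\frac1{3a},\quad\beta=3b,\quad F(\sigma)=\sigma-\Delta\frac{\sigma}{|\sigma|}.$$
Since $L=3P$, equation (8) gives
$$m\ddot z+\dot z=Pu,\qquad u_j=-\tfrac12\big[(\tau_j-\tau^*)z_j+F(\sigma_j)\bar z_j\big].$$

Let $\omega=e^{2\pi\mathrm i/3}$. By (9), every state can be written as
$$z_j=\xi\omega^j+\zeta\omega^{-j},\quad\sigma_j=2\xi\zeta+\sigma\omega^{2j}+\sigma'\omega^j,\quad\tau_j=|\xi|^2+|\zeta|^2+\Theta\omega^j+\bar\Theta\omega^{-j},$$
where
$$\dot\sigma=-\beta\sigma+\tfrac d{dt}\xi^2,\qquad\dot\sigma'=-\beta\sigma'+\tfrac d{dt}\zeta^2,\qquad\dot\Theta=-\beta\Theta+\tfrac d{dt}(\bar\xi\zeta).$$
The subspace $\zeta=\dot\zeta=\sigma'=\Theta=0$ is invariant. On it,
$$m\ddot\xi+\dot\xi=-\tfrac12\big[(|\xi|^2-\tau^*)\xi+F(\sigma)\bar\xi\big],\qquad\dot\sigma=-\beta\sigma+\tfrac d{dt}\xi^2 .\tag{17}$$

*Existence.* Take $\xi=re^{\mathrm i\Omega t}$ and $\sigma=\xi^2e^{\mathrm i\psi}\cos\psi$, with $0<\psi<\pi/2$. Substitution shows that (17) holds if
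$$2\Omega=\beta\cot\psi,\qquad r^2=\tau^*+\Big(\beta+\frac{m\beta^2}2\Big)\cot^2\psi,\qquad\Delta=r^2\cos\psi+\frac{\beta\cos\psi}{\sin^2\psi}.\tag{18}$$
After eliminating $r^2$, the right side of the last equation decreases from $+\infty$ to $0$ on $(0,\pi/2)$. So (18) has a unique solution. Along it, $\sigma_j\neq0$, $\dot p_c=0$ and $p_j-p_c=(\xi+m\dot\xi)\omega^j$. Hence $C=\frac12r^2(1+m^2\Omega^2)I$, which proves 1.

For 2, fix $m$ and let $\beta\to0$. By (18), $\cos\psi\le\Delta/\tau^*<1$. Consequently
$$\Omega\to0,\qquad r^2\to\tau^*,\qquad\cos\psi\to\Delta/\tau^*,\qquad|\sigma|\to\Delta .$$

*Transverse variations.* Along the orbit,
$$\delta F(\sigma_j)=\Big(1-\frac\Delta{2|\sigma|}\Big)\delta\sigma_j+\frac{\Delta\sigma^2\omega^{4j}}{2|\sigma|^3}\,\overline{\delta\sigma_j}.$$
The terms of $u_j$ of first order in $(\zeta,\Theta,\sigma')$ are therefore multiples of $\omega^{-j}$ or constants in $j$, and $P$ removes the constants. So these variations decouple from those of (17).

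The variable $\sigma'$ obeys $\dot\sigma'=-\beta\sigma'$ at first order, and contributes only stable exponents. Setting $\sigma'=0$ and $\Theta=\bar\xi h$, the remaining equations are
$$m\ddot\zeta+\dot\zeta+K\zeta+\tfrac{r^2}2h=0,\qquad\dot h+(\beta-\mathrm i\Omega)h=\dot\zeta-\mathrm i\Omega\zeta,$$
where $K=\frac12\big[r^2-\tau^*+(2-\Delta/|\sigma|)r^2\big]\to\tau^*/2$. With $Q(s)=ms^2+s+K$, the characteristic equation is
$$Q(s)(s-\mathrm i\Omega+\beta)+\tfrac{r^2}2(s-\mathrm i\Omega)=0 .$$
Its limit is $s(ms^2+s+\tau^*)=0$, so two roots are stable for small $\beta$. The third root tends to zero and satisfies
$$s-\mathrm i\Omega=-\frac{\beta Q(s)}{Q(s)+r^2/2}=-\beta\big(\tfrac12+o(1)\big),$$
so it is stable too.

*Variations within (17).* On the orbit, $|\sigma-\xi^2|=r^2\sin\psi>0$. Near it, write $\sigma-\xi^2=qe^{2\mathrm i\vartheta}$ with $q>0$, and set $\chi=\xi e^{-\mathrm i\vartheta}$ and $\nu=\dot\xi e^{-\mathrm i\vartheta}$. Then $\dot\vartheta=-\beta\operatorname{Im}(\chi^2)/(2q)$ and
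$$\dot\chi=\nu-\mathrm i\dot\vartheta\chi,\qquad m\dot\nu=-\nu-\nabla_\chi\Phi-\mathrm im\dot\vartheta\nu,\qquad\dot q=-\beta\big(q+\operatorname{Re}\chi^2\big),$$
where $\Phi=\frac18\big[(|\chi|^2-\tau^*)^2+(|\chi^2+q|-\Delta)^2\big]$.

The orbit is an equilibrium of this five-dimensional system. As $\beta\to0$, it tends to a point with $\nu=0$, $\Phi=0$ and $q^2=\tau^{*2}-\Delta^2$. At that point, the $\chi$-gradients of $|\chi|^2$ and $|\chi^2+q|$ are $2\chi$ and $2\chi e^{\mathrm i\psi}$. They are linearly independent over $\mathbb R$, so $\nabla^2_\chi\Phi\succ0$. Hence the $(\chi,\nu)$-block $J$ of the Jacobian is Hurwitz in the limit.

Write the full Jacobian as $\left[\begin{smallmatrix}J&k\\ \beta l^\top&\beta l_0\end{smallmatrix}\right]$. Four eigenvalues are stable for small $\beta$. The fifth tends to zero and satisfies
$$s=\beta\big(l_0-l^\top(J-sI)^{-1}k\big).$$
By the implicit function theorem, the bracket tends to the derivative of $-(q+\operatorname{Re}\chi^2)$ along the curve $\chi(q)$ of equilibria of the system with $\beta=0$. On that curve, $|\chi|^2=\tau^*$ and $|\chi^2+q|=\Delta$, so
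$$q+\operatorname{Re}\chi^2=\frac{q^2+\Delta^2-\tau^{*2}}{2q}.$$
This function has derivative $1$ at $q^2=\tau^{*2}-\Delta^2$. Thus $s=-\beta(1+o(1))$.

For small $b$, all Floquet multipliers except the single trivial one therefore lie strictly inside the unit circle. Such a periodic orbit attracts a neighborhood of itself [18, Ch. IX]. Since $C$ is a continuous function of $x$, claim 2 follows. ∎

**Remark 1.** By part 1, no choice of gains makes the conclusion of [3, Theorem 3] valid for all initial states with $C(0)\succ0$. Theorems 3 and 4 also give a dichotomy in the plane. For $C^*\succ0$, the loop (4)–(6) converges almost globally, for all gains and all connected graphs with $n\ge3$, if and only if $C^*$ is isotropic.

## IV. Global Distributed Dispersion Control

Section III found two obstacles to global convergence: rotations, and equilibria with singular covariance. By (10), a convex potential excludes the first. A potential that blows up at singular matrices excludes the second, because $\bar M$ is the average of the local estimates.

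### A. Estimator start-up

Call a state in $\mathcal X$ *admissible* if $M_i\succ0$ for every $i$. This condition involves only the estimator variables, and the agents can enforce it without knowing $n$ or the graph.

**Proposition 2 (Start-up).** Let $C(0)\succ0$. Set $z_i=\sum_{j\in\mathcal N_i}(p_i-p_j)$ and $\hat C_i=0$. Hold $p$ and $z$ fixed, and run (5) for any time $T_0>0$. The resulting state is admissible.

*Proof.* Both zero-sum constraints hold, and
$$M_i(T_0)=\sum_j(e^{-bLT_0})_{ij}\,z_jz_j^\top .$$
All the weights are positive because $\mathcal G$ is connected. If $y^\top z_j=0$ for all $j$, then $(y^\top p_j)_j\in\ker L$. This gives $y^\top C(0)y=0$, so $y=0$. Hence $M_i(T_0)\succ0$. ∎

### B. Distributed control law and stability analysis

Let $C^*\succ0$. We keep (4) and (5), and replace (6) by
$$u_i=-\big(R_i(t)^{-1}-M_i^{-1}\big)z_i ,\tag{19}$$
where $R_i(t)\in\mathcal O$ is a measurable reference held by agent $i$. Since the frames are aligned, the choice $R_i\equiv C^*$ is always available. We also allow an unknown disturbance $w^{\rm ext}$, so that $\dot p=u+w^{\rm ext}$.

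**Theorem 5 (Global exponential convergence for all gains).** Let $C^*\succ0$ and $a,b>0$. Suppose that $w^{\rm ext}$ and all the differences $R_i-R$ are square integrable on $[0,\infty)$, for some $R\in\mathcal O$. From every admissible state, the solution of (4), (5), (19) has the following properties.

1. It exists for all $t\ge0$, the $M_i$ stay uniformly positive definite, $u$ is bounded, and $C(t)\to R$.
2. If $w^{\rm ext}$ and $R_i-R$ decay exponentially, then $C(t)$ and $p(t)$ converge exponentially.
3. If $w^{\rm ext}=0$ and $R_i\equiv R$, the exponent can be chosen independently of the initial state.

In particular, with $R_i\equiv C^*$, no disturbance and the start-up of Proposition 2, $C(t)\to C^*$ exponentially from every configuration with $C(0)\succ0$.

*Proof.* On the positive definite cone, define
$$\varphi(M)=\operatorname{tr}(R^{-1}M)-\log\det(R^{-1}M)-d,\qquad\nabla\varphi(M)=R^{-1}-M^{-1}.\tag{20}$$
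Its Hessian $Y\mapsto\operatorname{tr}(M^{-1}YM^{-1}Y)$ is positive definite. Also, $\varphi(M)=\sum_k(s_k-\log s_k-1)$, where $s_k$ are the eigenvalues of $R^{-1}M$. So $\varphi\ge0=\varphi(R)$, and the sublevel sets of $\varphi$ are compact convex subsets of the cone.

The closed loop has the form (7), with
$$w_i=w_i^{\rm ext}+(R^{-1}-R_i^{-1})z_i .$$
Define $V$ with $\theta=0$. Convexity gives $\langle G,LM\rangle\ge0$, so (10) yields $\dot V\le\frac12\|w\|^2$.

From $s-\log s-1\ge s/2-1$ and (9), we obtain $\|z\|^2\le2\lambda_1^*(V+nd)$. Moreover, $\|R^{-1}-R_i^{-1}\|\le\|R_i-R\|/\lambda_d^{*2}$. Hence $\dot V\le k(t)(1+V)$ with $k$ integrable. By Gronwall's inequality, $V$ is bounded by some $\bar V>0$ on the maximal interval of existence.

Thus every $M_i$ stays in $\mathcal K=\{\varphi\le\bar V\}$, and $z$, $v$ and $u$ are bounded. The solution exists for all time, and $w$ is square integrable.

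On the compact convex set $\mathcal K$, the Hessian of $\varphi$ has positive upper and lower bounds. So (11) holds with $\theta=0$ and some $\kappa<0$. For the same reason, $\varphi(M)$, $\|M-R\|^2$ and $\|\nabla\varphi(M)\|^2$ are comparable up to constants on $\mathcal K$. In particular $\|f\|^2\le cV$, and we choose $\eta$ so that $V/2\le W\le2V$.

By convexity, $\bar M\in\mathcal K$, so $\bar M\succeq\gamma I$. Then (13) gives
$$\sum_i\varphi(M_i)\le c\sum_i\|G_i\|^2\le c\big(\|Pf\|^2+\|\tilde M\|^2\big).\tag{21}$$
Hence $V\le cD$, and (14) becomes
$$\dot W\le-\gamma W+c\|w\|^2 .$$
Therefore $W\to0$, and the decay is exponential if that of $w$ is. Since $\|C-R\|+\|f\|\le c\sqrt V$, claims 1 and 2 follow.

For claim 3, $V$ decreases to zero. We repeat the argument from a time at which $V\le1$, with $\mathcal K=\{\varphi\le1\}$. The resulting exponent does not depend on the initial state. ∎

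**Remark 2.** The law (19) imposes no geometry: with $R_i\equiv R$, every configuration with covariance $R$ and exact estimates is an equilibrium. Since admissibility does not involve $p$, Theorem 5 also applies after an unknown displacement of the agents of any size, even one that makes $C$ singular.

The orientation need not be prescribed in advance. The team can keep its initial principal axes, as the centralized law of [3] does.

**Corollary 2 (Recovery of the centralized limit).** Let $C^*\succ0$, let $C(0)\succ0$ be compatible, and let $w^{\rm ext}=0$. Let the agents run a second copy of (4)–(5), initialized at zero and driven by the stored measurements $p_i(0)-p_j(0)$. Denote its covariance estimates by $M_i^o$, and set $R_i=\Pi(M_i^o)$, with any measurable choice at ties. Then, after start-up and for all $a,b>0$, the law (19) gives $C(t)\to\Pi(C(0))$ exponentially.

*Proof.* Equation (16) with constant positions shows that $M_i^o\to C(0)$ exponentially. Since $\Pi$ is smooth near $C(0)$, also $R_i\to\Pi(C(0))$ exponentially. Theorem 5 applies. ∎

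For singular targets, even the centralized law of [3] converges only at rate $1/t$. The barrier law extends to them with an exponential rate.

**Corollary 3 (Singular targets).** Write $C^*=U\Lambda U^\top$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns, $r\ge1$ and $\Lambda\succ0$. For all $a,b>0$ and every admissible state, (4), (5) and
$$\dot p_i=-U\big(\Lambda^{-1}-(U^\top M_iU)^{-1}\big)U^\top z_i-(I-UU^\top)z_i$$
give $C(t)\to C^*$ exponentially.

*Proof.* The variables $(U^\top p_i,U^\top z_i,U^\top\hat C_iU)$ obey (4), (5), (19) in dimension $r$, with reference $\Lambda$. By Theorem 5, $U^\top CU\to\Lambda$ exponentially.

By (8), the components $z_i^\perp=(I-UU^\top)z_i$ satisfy $H\ddot z^\perp+\dot z^\perp+z^\perp=0$. This linear system is exponentially stable because $H\succ0$ on $\mathbf 1^\perp$. Since $Pp=z+Hv$, the remaining blocks of $C$ vanish exponentially. ∎

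### C. Directed and switching graphs

The kinetic energy in (10) requires a fixed symmetric Laplacian. On other networks, we let the motion pass through the Laplacian and feed it forward to the centroid estimator. Let $(L(t)X)_i=\sum_j\alpha_{ij}(t)(X_i-X_j)$.

**Assumption 2.** The weights $\alpha_{ij}\ge0$ are bounded, piecewise continuous and balanced, that is, $\mathbf 1^\top L(t)=0$. There are $T,\mu>0$ such that $\int_t^{t+T}\langle X,L(s)X\rangle\,ds\ge\mu\|PX\|^2$ for all $t$ and $X$.

With $f_i=-\big((C^*)^{-1}-M_i^{-1}\big)z_i$, consider
$$\dot p=L(t)f,\qquad\dot z=L(t)f-aL(t)(z-p),\qquad\dot{\hat C}=bL(t)M .\tag{22}$$
No additional messages are needed, because $f_j$ is a function of $z_j$ and $\hat C_j$.

**Theorem 6 (Switching digraphs).** Under Assumption 2, let $C^*\succ0$ and $a,b>0$. From every admissible state, the solution of (22) exists for all $t\ge0$, the centroid is constant, and $C(t)\to C^*$ exponentially.

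*Proof.* Balance makes $\mathcal X$ invariant and $p_c$ constant. It also gives
$$\langle X,LX\rangle=\tfrac12\sum_{i,j}\alpha_{ij}\|X_i-X_j\|^2,\qquad\|LX\|^2+\|L^\top X\|^2\le c\langle X,LX\rangle .\tag{23}$$
For an absolutely continuous $X$, apply Assumption 2 to $X(t)=X(s)-\int_t^s\dot X$. This yields
$$\|PX(t)\|^2\le c\int_t^{t+T}\big(\langle X,LX\rangle+\|\dot X\|^2\big)\,ds .\tag{24}$$

The zero-sum error $y=z-Pp$ obeys $\dot y=-aLy$. By (23) and (24),
$$\|y(t)\|^2\le c\big(\|y(t)\|^2-\|y(t+T)\|^2\big),$$
so $y$ decays exponentially.

Let $V=\sum_i\varphi(M_i)$, with $\varphi$ as in (20) and $R=C^*$. Using (23) and Young's inequality,
$$\dot V=-b\langle G,LM\rangle-2\langle f,Lf\rangle+2a\langle L^\top f,y\rangle\le-b\langle G,LM\rangle-\langle f,Lf\rangle+c\|y\|^2 .$$
Convexity and balance give
$$\langle G,LM\rangle=\sum_{i,j}\alpha_{ij}\langle G_i,M_i-M_j\rangle\ge\sum_{i,j}\alpha_{ij}\big(\varphi(M_i)-\varphi(M_j)\big)=0 .$$
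So $V$ is bounded, and the $M_i$ stay in a compact convex sublevel set $\mathcal K$. By (9), $z$ is bounded, and the solution exists for all time.

Strong convexity on $\mathcal K$ improves the last inequality to $\langle G,LM\rangle\ge\gamma\langle M,LM\rangle$. With $S=\langle f,Lf\rangle+\langle M,LM\rangle$, we obtain from this and (23) that
$$\dot V\le-\gamma S+c\|y\|^2,\qquad\|\dot M\|^2+\|\dot f\|^2\le c(S+\|y\|^2).$$
Inequality (21) is algebraic and still holds. Combining it with (24) for $X=f$ and $X=M$ gives $V(t)\le c\int_t^{t+T}(S+\|y\|^2)\,ds$. Hence, for some $\gamma\in(0,1)$,
$$V(t+T)\le(1-\gamma)V(t)+c\int_t^{t+T}\|y\|^2ds .$$
Thus $V$ decays exponentially. Finally, $\|C-C^*\|\le c(\sqrt V+\|y\|)$. ∎

**Remark 3.** The start-up extends to this setting if upper bounds on $n$ and $T$ are known. Let $C(0)\succ0$. With the agents at rest, set $z=\int_0^TL(s)p\,ds$. By Assumption 2, the $z_i$ have zero sum and span $\mathbb R^d$. Then hold $z$ fixed, and run the last equation of (22) from $\hat C=0$ for a time at least $(n-1)T$.

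Assumption 2, applied to indicator vectors, shows that in each window every nonempty proper set of agents is heard by some agent outside it. So the support of each column of the transition matrix grows in every window until it is full. All weights are then positive, and $M_i\succ0$ as in Proposition 2.

## V. Numerical Example

We evaluate the formulas above on the triangle, for the target and gains simulated in [3]. These are $\lambda^*=(10,4)$, $\varepsilon_{\rm f}=0.1$ and $\varepsilon_{\rm s}=0.25$, so that $a=40$, $b=4$, $\mu=3$ and $g=4$.

For $\delta=0.3$ we have $2\kappa\rho^2\approx10.3<12=b\mu$. Theorem 2 therefore certifies the region $V<0.045$ for the original law.

Equation (18) gives $\cos\psi\approx0.220$, $\Omega\approx1.35$ and $r^2\approx14.64$. On this solution of the original closed loop, $C\approx7.32\,I$ and $e_\lambda\approx(-2.68,\,3.32)$ for all time. We do not claim that it is attracting at these gains. From the same positions and with the same gains, Proposition 2 and the law (19) with $R_i\equiv C^*$ give $e_\lambda\to0$ exponentially.

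## VI. Conclusions

Distributed dispersion formation control does not need time-scale separation. On connected undirected graphs, the original closed loop is locally stable at all gains, including for nonzero singular targets. It converges almost globally for isotropic positive definite targets when $n>d$, while for anisotropic planar targets it can lock into a rotation. With the same estimators, a start-up phase and a common reference orientation, a barrier law converges exponentially from every nondegenerate configuration at all gains. A variant covers positive definite targets on balanced, uniformly jointly connected switching digraphs.

These results do not guarantee collision avoidance, and the velocity bound of the barrier law depends on the initial state. Enforcing a prescribed separation or speed limit is left open.
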